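# Optimal Ranking of Language Models Using Shared Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise evaluation of language models requires choosing both the models to compare and the prompt to use. We determine how much is gained by using one prompt for many pairs. Suppose that judgments on each prompt follow a Bradley–Terry model or a strict ranking, which may change arbitrarily between prompts, so that overall preferences can be cyclic. If at most $k$ of the $n$ models may answer any one prompt, then
$$\Theta\!\left(\frac{n^2}{k}\cdot\frac{\log(n/\delta)}{\varepsilon^2}\right)$$
judgments are necessary and sufficient to estimate every win rate within $\varepsilon$ with probability $1-\delta$. The same bound holds for finding a ranking whose worst violated preference is within $\varepsilon$ of the best possible. Evaluating pairs separately therefore has quadratic cost. With full sharing and fixed accuracy, all $\binom n2$ win rates cost $O(n\log n)$ judgments, the price of sorting one list. Our algorithm averages $O(n)$ judgments per prompt, which is too few to sort the responses to that prompt.

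## 1 Introduction

Leaderboards such as Chatbot Arena (Chiang et al., 2024) rank language models from costly human comparisons. Chowdhury et al. (2026) reduce this cost by adapting over both model pairs and prompts. A sorter requests pairs, and a sequential test resolves each request using prompts chosen for that pair. With high probability, their output is the one the sorter would produce from the true pairwise winners. These winners form cycles in their data, and they leave open how faithfully the ranking then reflects human judgments. The difficulty is that a sorter never examines most pairs, and without transitivity an unexamined pair can be badly misordered.

In this work, we show that control over prompts resolves this difficulty when it is exercised across pairs. Preferences that are cyclic on average can be transitive on each prompt, with cycles arising because different prompts favor different models. A few judgments on one prompt then carry information about many pairs. An evaluator that draws separate prompts for each pair loses this information.

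The direct way to use a shared prompt is to sort its responses, at a cost of $n\log n$ judgments. We show that even this is unnecessary. Our algorithm spends a linear number of judgments on a prompt and leaves some pairs unresolved. It then steers later prompts toward those pairs, so that no pair is missed often. Our contributions are as follows:

- We determine, up to absolute constants, the number of judgments needed to estimate all win rates or to find a near-optimal ranking. The bound is tight jointly in the number of models, the amount of sharing, the accuracy and the confidence (Theorem 3.1).
- We simulate a round robin on one prompt with $O(n\log^2(2/\eta))$ judgments. Every reported outcome has exactly the right law, and only an $\eta$ fraction of pairs is erased under any prescribed weighting (Theorem 3.2).
- We derive exact ranking at a cost that depends only on the gaps between consecutive models (Corollary 3.1). We also show that a near-linear cost in $n$ persists without the Bradley–Terry form (Proposition 3.1).

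## 2 Background

We review three lines of work and indicate which of their ideas we use.

**Active Ranking.** Most active ranking methods treat each comparison as a fresh sample of a pair's win rate. For a single matrix with strong stochastic transitivity and the stochastic triangle inequality, Falahatgar et al. (2018) estimate all entries at near-linear cost. Under weak stochastic transitivity alone, they show that finding a near-best item takes $\Omega(n^2)$ comparisons. In that setting, Lou et al. (2022) rank exactly with $\widetilde O(n\sum_i\Delta_i^{-2})$ comparisons, where the $\Delta_i$ are the gaps between consecutive items. Ailon (2012) handles cycles at near-linear cost, but controls total disagreement rather than each pair. We impose no transitivity on the win rates and obtain a guarantee for every pair.

**Heterogeneous Preferences.** Mixtures of Bradley–Terry models are standard in discrete choice (McFadden and Train, 2000), and prompt-dependent scores are used in LLM evaluation (Avelar Menendez et al., 2026). Aiyer and Shao (2026) study how many repeated comparisons are needed for ranking under heterogeneous bounded utilities. In voting, Dey and Bhattacharyya (2015) sample voters who reveal complete rankings. Halpern et al. (2024) show each voter a limited set of candidates, but count idealized queries that return exact distributions. We count individual noisy judgments.

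**Sorting and Partial Sorting.** Ailon (2008) proved that quicksort, run with Bradley–Terry comparisons, orders every pair with exactly its Bradley–Terry probability; see also Maystre and Grossglauser (2017). Running it on each sampled prompt and applying Hoeffding's inequality estimates all win rates with $O(n\log n\cdot\varepsilon^{-2}\log(n/\delta))$ expected judgments. This is the best bound we can derive from earlier work. We remove the factor $\log n$ and prove that the result is optimal.

Our recursion on a random subset comes from the local sorting algorithm of Goddard et al. (1993), which orients the edges of a given graph using noiseless comparisons. We replace the graph by an arbitrary distribution on pairs, and we must reproduce noisy outcomes exactly. We also use multiplicative weights (Freund and Schapire, 1997) and multilevel sampling (Giles, 2008).

## 3 Efficient Ranking Using Shared Prompts

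Our method has two parts. An evaluator resolves most pairs on one prompt, and an outer algorithm decides which pairs the evaluator should favor.

**Problem Setup.** The models are $V=\{1,\dots,n\}$. Prompts $x_1,x_2,\dots$ are independent draws from a target distribution. A prompt includes everything held fixed across its judgments: the text and, if desired, the sampled responses and the annotator. At each step, an algorithm chooses a prompt $x_t$ and a pair $(i,j)$. Given the prompts and the past, the judgment prefers $i$ with probability $\pi_{ij}(x_t)=1-\pi_{ji}(x_t)$. We assume that
$$\pi_{ij}(x)=\phi\bigl(r_i(x)-r_j(x)\bigr),\qquad \phi(z)=\frac1{1+e^{-z}},\tag{1}$$
or that $\pi(x)$ is a limit of such matrices. The scores $r(x)$ are unknown, unbounded and arbitrary. The limits include every strict ranking, so every distribution over rankings is an instance.

The **win rates** are $\mu_{ij}=\mathbb E\,\pi_{ij}(x)$. A model gives a **response** to a prompt if it takes part in some judgment on that prompt. An algorithm has **width** $k$ if no prompt receives responses from more than $k$ models. A pairwise evaluator that draws its own prompts has width two.

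For a ranking $\sigma$, where a larger $\sigma(i)$ is better, define the worst violated preference
$$\operatorname{viol}(\sigma)=\max\Bigl(\{0\}\cup\{\mu_{ji}-\tfrac12:\sigma(i)>\sigma(j)\}\Bigr).$$
We call $\sigma$ **$\varepsilon$-optimal** if $\operatorname{viol}(\sigma)\le\min_{\sigma'}\operatorname{viol}(\sigma')+\varepsilon$. When the pairwise winners have no cycles, this says that no model beats a higher-ranked one by a margin above $\varepsilon$.

**Theorem 3.1 (Sample complexity of ranking).** *There are absolute constants $c,C>0$ with the following properties. Let $2\le k\le n$ and*
$$N^\star=\frac{n^2}{k}\cdot\frac{\log(n/\delta)}{\varepsilon^2}.$$

*(a) For $\varepsilon,\delta\in(0,1)$, some algorithm of width $k$ always uses at most $CN^\star$ judgments. With probability at least $1-\delta$, it estimates every $\mu_{ij}$ within $\varepsilon$ and returns an $\varepsilon$-optimal ranking.*

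*(b) Let $\varepsilon\le1/200$ and $\delta\le1/10$. Suppose an algorithm of width $k$ performs either of these two tasks with probability at least $1-\delta$ on every instance. On some instance, it uses at least $cN^\star$ responses in expectation, and hence at least $cN^\star/2$ judgments. This holds even if each response reveals its score.*

One algorithm is therefore optimal for both annotation cost and generation cost. At $k=n$, all pairs together cost the same order as judging $n$ fixed pairs directly. The lower bound covers rules that select prompts by reading them, since the text can be uninformative in the hard instances.

### 3.1 Evaluating Many Pairs on One Prompt

Fix a prompt and omit it from the notation. We allow the evaluator to decline a pair, provided that declining does not bias the outcomes it reports.

**Signals.** A **signal** for $(u,v)$ is a random variable $Z\in\{-1,0,1\}$ with
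$$\mathbb P(Z=1)=y\,\pi_{uv},\qquad \mathbb P(Z=-1)=y\,\pi_{vu}$$
for some $y\in[0,1]$, called its **yield**. The value $0$ is an **erasure**. A direct judgment is a signal of yield one. A judgment on $(u,u)$ is a fair coin and costs nothing. Negating a signal for $(u,v)$ gives one for $(v,u)$.

**Lemma 3.1 (Combining signals).** *Suppose the scores are finite.*

*(i) Take independent signals for $(u,a)$ and $(a,v)$, with yields $y$ and $y'$. Their **relay** outputs their common value if they agree, and $0$ otherwise. It is a signal for $(u,v)$. Its yield is at least $yy'/4$ if $r_a$ lies in the closed interval between $r_u$ and $r_v$. It is at least $yy'/20$ if $r_a$ is within distance $2$ of that interval.*

*(ii) Take independent signals for the same pair, with yields $y_i$. Their first nonzero value, or $0$ if there is none, is a signal of yield $1-\prod_i(1-y_i)$.*

Part (i) is the cancellation of odds that also underlies Ailon's quicksort theorem. A poor choice of $a$ lowers the yield but never introduces bias. We can therefore choose intermediate models using noisy estimates.

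**Theorem 3.2 (Round robin with erasures).** *For every distribution $w$ on pairs and every $\eta\in(0,1]$, there is a procedure `RoundRobin`$(x,w,\eta)$ that makes at most $O(n\log^2(2/\eta))$ judgments on $x$. It returns a signal $Z^{uv}$ for every pair, and*
$$\sum_{u,v}w(u,v)\,\mathbb P(Z^{uv}=0)\le\eta .$$

The signals for different pairs may be dependent. The procedure first handles a small random set of models recursively. It then attaches every model to two members of that set, and joins most pairs by relays through the set. A few pairs need direct judgments. The recursive call needs a much smaller erasure probability, but its cost depends on that probability only logarithmically. Appendix A gives the proof.

### 3.2 The Ranking Algorithm

Theorem 3.2 leaves two problems. Some pair could be erased on every prompt. Erasures also depend on the prompt, so ignoring them would bias the win rate. We address the first problem by doubling the weight of each erased pair. For the second, we revisit random subsets of the prompts with smaller values of $\eta$.

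**Algorithm 1 (All win rates, width $n$).** Set $\Lambda=\log(8n^2/\delta)$ and $K=\lceil\log_8(3/\varepsilon)\rceil$. Let $T$ be the least multiple of $2^K$ that is at least $3600\Lambda/\varepsilon^2$.

1. Draw $T$ prompts and put $A_0=\{1,\dots,T\}$.
2. For each level $\ell=0,\dots,K$:
   - Give every pair $i<j$ weight one.
   - For each $t\in A_\ell$ in turn, call `RoundRobin`$(x_t,w,8^{-\ell})$ with fresh judgments, where $w$ is the normalized weight vector. Record the signals $Z^{ij}_{t\ell}$ and double the weight of every erased pair.
   - If $\ell<K$, split $A_\ell$ into couples. Form $A_{\ell+1}$ by keeping one member of each couple, using independent fair coins.
3. Let $U_\ell^{ij}$ be the set of $t\in A_\ell$ on which $(i,j)$ was erased at every earlier level. Return $\widehat\mu_{ji}=1-\widehat\mu_{ij}$, where
$$\widehat\mu_{ij}=\frac12+\frac1{2T}\sum_{\ell=0}^K2^\ell\sum_{t\in U^{ij}_\ell}Z^{ij}_{t\ell}.\tag{2}$$

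Level $\ell$ costs $O(Tn\,2^{-\ell}(\ell+1)^2)$ judgments, so the total is $O(nT)$. Appendix B.1 proves accuracy and treats smaller widths.

**From win rates to rankings.** Find the least $\tau\ge0$ for which the graph $\{i\to j:\widehat\mu_{ij}>\frac12+\tau\}$ is acyclic, and sort it topologically. This minimizes the estimated violation. The same estimates serve any other rule based on win rates. For example, Chowdhury et al. (2026) measure quality by $Q(\sigma)=\sum_{\sigma(i)>\sigma(j)}\mu_{ij}$. A maximizer of the estimated $Q$ loses at most $2\varepsilon$ for each pair on which it differs from a true maximizer.

**Corollary 3.1 (Exact ranking).** *Suppose the relation $\mu_{ij}>1/2$ is a strict total order. Let $\Delta$ be the smallest margin $\mu_{ij}-1/2$ between consecutive models. An algorithm that does not know $\Delta$ recovers the order, with probability at least $1-\delta$, after*
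$$O\!\left(\frac n{\Delta^2}\log\frac{n\log(2/\Delta)}{\delta}\right)$$
*judgments.*

Nonconsecutive models may be almost tied. When the consecutive margins are comparable, sharing prompts saves a factor of order $n$ over the bound of Lou et al. (2022).

**Why is sharing necessary?** We hide a directed matching among the models. Matched pairs have margin $2\varepsilon$, and all other pairs are tied. The only evidence about a matched pair comes from prompts that both members answer. At width $k$, each response supplies such evidence for at most $k-1$ pairs. Appendix B.2 turns this count into Theorem 3.1(b).

**Beyond Bradley–Terry judgments.** A matrix satisfies strong stochastic transitivity and the stochastic triangle inequality if some order $\succ$ has $\pi_{ij}\ge1/2$ for $i\succ j$, and
$$\max\{\pi_{ij},\pi_{jl}\}\le\pi_{il}\le\pi_{ij}+\pi_{jl}-\tfrac12\qquad\text{for }i\succ j\succ l.$$

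**Proposition 3.1.** *Replace (1) by these two conditions, with an order that may depend on the prompt. Then $O(n\varepsilon^{-3}\operatorname{polylog}(n/(\varepsilon\delta)))$ judgments at width $n$ estimate every win rate within $\varepsilon$, with probability at least $1-\delta$.*

Matrices of the form (1) satisfy both conditions, so Theorem 3.1(b) still applies. Sharing therefore gives a nearly $n$-fold saving at fixed accuracy in this nonparametric model too.

## 4 Conclusion

We determined the cost of reliable ranking when preferences are transitive on each prompt but may conflict across prompts. The cost falls in inverse proportion to the number of models that share a prompt, and no prompt needs to be sorted.

Our results are worst-case bounds, and we report no experiments. The constants are large: the recursion in Appendix A starts only above $2^{20}$ models. For current leaderboards, running quicksort on each shared prompt is the practical form of the idea, at the price of one logarithmic factor. Our guarantees also rely on a per-prompt assumption, which the direct tests of Chowdhury et al. (2026) do not need. Reducing the constants and exploiting informative predictions of $\pi(x)$ remain open.

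## Appendix A: Analysis of Evaluation on One Prompt

We construct a short list of judgments from which most pairs can be decoded. The construction passes from pairs inside a subset $R$, to pairs with one endpoint in $R$, and then to all pairs. Scores are finite until the last step of Appendix A.4.

### A.1 Signals and plans

*Proof of Lemma 3.1.* The relay equals $1$ with probability $yy'\pi_{ua}\pi_{av}$ and $-1$ with probability $yy'\pi_{au}\pi_{va}$. By (1), these are proportional to $\pi_{uv}$ and $\pi_{vu}$, so the relay is a signal.

For the yield, assume by symmetry that $r_u\ge r_v$. If $r_a\in[r_v,r_u]$, then $\pi_{ua}\pi_{av}\ge1/4$. If $r_a\in[r_v-2,r_u+2]$, then $r_u-r_a$ and $r_a-r_v$ are both at least $-2$, and one of them is nonnegative. Hence $\pi_{ua}\pi_{av}\ge\phi(-2)/2>1/20$.

For (ii), condition on the index of the first nonzero signal. ∎

A **plan** consists of a list of pairs, with repetitions allowed, and a decoder for each ordered pair. Its **size** is the length of the list. A **run** collects one fresh judgment for each entry. Each decoder maps the outcomes of a run and its own coins to a signal for its pair, whatever the scores are. Unspecified decoders always output $0$.

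A plan **covers** a pair if that pair's decoder has yield at least $1/2$ at the true scores. We may spend judgments to build a plan, but its runs use fresh ones.

Fix $\rho=2^{-20}$ and $L_0=30$.

**Proposition A.1.** *There are absolute constants $C_1,C_2$ with the following property. Let $V$ be a set of $n$ models, $w$ a distribution on $V\times V$, and $L\ge L_0$ an integer. Some procedure makes at most $C_2nL^2$ judgments and returns a plan of size at most $C_1nL$. For every score vector, the plan covers an independent pair $(u,v)\sim w$ with probability at least $1-2^{-L}$.*

We will often need to cover several pairs at once.

**Lemma A.1.** *Suppose a procedure, given any distribution on pairs, fails to cover an independent draw from it with probability at most $\eta$. Let $\mathcal F$ be an independent random nonempty set of at most $D$ pairs. Give the procedure the law of a uniform member of $\mathcal F$. Then it fails to cover all of $\mathcal F$ with probability at most $D\eta$.*

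*Proof.* If some member is uncovered, a uniform member is uncovered with probability at least $1/D$. ∎

### A.2 Pairs with one endpoint in a subset

**Lemma A.2.** *Let $R\subset V$ be nonempty and $J\ge L_0$ an integer. Suppose that, for every distribution on $R\times R$, we can use $B$ judgments to build a plan of size at most $S$ with failure probability at most $2^{-6J}$. Then, for every distribution $w$ on $V\times R$, we can use $B+O(JS+nJ^2)$ judgments to build a plan of size at most $80S+80n$ with failure probability at most $2^{-J}$.*

*Proof.* Throughout, $(u,z)\sim w$ is a test pair independent of the construction. Put $d=2^{2J}$ and $s=300J$.

**Step 1: Choose pivots.** For each $v\in V$, draw $d$ independent samples from the conditional law of $z$ given $u=v$. Use any law on $R$ if $v$ has zero mass. Let $P(v)$ be the set of sampled values. This step uses no judgments.

Let $E_1$ be the event that no member of $P(u)$ has a score in the closed interval between $r_u$ and $r_z$. Given $u$, the point $z$ and the $d$ samples are exchangeable. On $E_1$, either $z$ uniquely minimizes the score among those of these $d+1$ draws with score at least $r_u$, or it uniquely maximizes the score among the others. At most two draws have one of these properties. Hence $\mathbb P(E_1)\le2/(d+1)\le2\cdot2^{-2J}$.

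**Step 2: Cover the pivots.** With the sets $P(\cdot)$ fixed, apply Lemma A.1 to
$$\mathcal F=(P(u)\cup\{z\})\times(P(u)\cup\{z\}).$$
This set has at most $4d^2$ members. We obtain a plan $\Pi$ on $R$. Let $E_2$ be the event that $\Pi$ does not cover all of $\mathcal F$. Then $\mathbb P(E_2)\le4d^22^{-6J}=4\cdot2^{-2J}$.

**Step 3: Choose anchors.** Run $\Pi$ $s$ times. For each unordered pair in $R$, declare a winner by the sign of the sum of its signals, breaking ties arbitrarily. For each $v$, list $P(v)$ as $a_1,\dots,a_\kappa$ in increasing order of declared wins within $P(v)$.

Locate $v$ in this list by binary search, deciding each probe by a majority of $s$ direct judgments. The search makes at most $2J+1$ probes. It ends at an index $j\in\{0,\dots,\kappa\}$ such that $v$ was declared above $a_j$ and below $a_{j+1}$, whenever these exist. Call these at most two pivots the **anchors** of $v$.

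Call a declaration *wrong* if the declared loser's score exceeds the winner's by at least one. For a pair with score gap at least one, a signal of yield at least $1/2$ has mean at least $\frac12\tanh\frac12>\frac15$ in the correct direction. By Hoeffding's inequality, the declaration is wrong with probability at most $e^{-s/50}\le2^{-6J}$.

Let $E_3$ be the event that $E_2$ fails and some declaration within $P(u)$, or in the search for $u$, is wrong. There are at most $2d^2$ such declarations, so $\mathbb P(E_3)\le2\cdot2^{-2J}$.

**Step 4: Some anchor is well placed.** Assume that none of $E_1,E_2,E_3$ occurs, and consider the list for $u$. We first show that
$$r_{a_i}\le r_{a_{i'}}+2\qquad\text{whenever }i\le i'.\tag{3}$$
This is the round-robin argument of Ajtai et al. (2016). Suppose $r_a>r_b+2$. Every pivot declared below $b$ has score less than $r_b+1<r_a-1$, so it is also declared below $a$. Moreover, $b$ is declared below $a$. Thus $a$ has more wins than $b$, which proves (3).

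Some pivot $a_i$ has a score between $r_u$ and $r_z$. If $i\le j$, then (3) and the search give
$$r_{a_i}-2\le r_{a_j}\le r_u+1.$$
If $i>j$, they give
$$r_u-1\le r_{a_{j+1}}\le r_{a_i}+2.$$
In either case, an anchor of $u$ has a score within distance $2$ of the interval between $r_u$ and $r_z$.

**Step 5: Assemble the plan.** List 80 copies of $\Pi$. For each $v$ and each anchor $a$ of $v$, also list 40 copies of $(v,a)$.

To decode $(u,z)$, form 40 relays through each anchor $a$ of $u$. Each relay uses its own direct judgment on $(u,a)$ and its own copy of $\Pi$ for $(a,z)$. Output the first nonzero relay. By Lemma 3.1, this is always a signal.

Outside $E_1\cup E_2\cup E_3$, each relay through the well-placed anchor has yield at least $1/40$. The decoder then has yield at least $1-(39/40)^{40}>1/2$. The failure probability is at most $8\cdot2^{-2J}\le2^{-J}$. The construction uses at most $B+sS+ns(2J+1)$ judgments. ∎

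### A.3 Arbitrary pairs

**Lemma A.3.** *Let $L\ge L_0$ be an integer. Suppose that, for every $R\subset V$ of size $\lceil\rho n\rceil$ and every distribution on $V\times R$, we can use $B'$ judgments to build a plan of size at most $S'$ with failure probability at most $2^{-8L}$. Then, for every distribution $w$ on $V\times V$, we can use $B'+O(LS')$ judgments to build a plan of size at most $64S'+10nL/\rho$ with failure probability at most $2^{-L}$.*

*Proof.* Let $(u,v)\sim w$ be an independent test pair. Put $d=2^{3L}$ and $m=5L/\rho$. Since $L\ge30$, we have $2m\le2^L$. For the analysis only, order the models by score and break ties by index. "Between" refers to this order.

**Step 1: Sample neighbors.** For each $b\in V$, draw $d$ independent samples from the conditional law of $u$ given $v=b$, using any law if $b$ has zero mass. Let $N(b)$ be the set of sampled values.

Call $a\ne b$ **close** to $b$ if fewer than $m$ members of $N(b)$ lie strictly between $a$ and $b$. At most $2m$ members of $N(b)$ are close to $b$.

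Let $E_1$ be the event that $u$ is close to $v$ and $u\notin N(v)$. Given $v$, the point $u$ and the $d$ samples are exchangeable. Call one of these $d+1$ draws *special* if three conditions hold: it differs from $v$, its value occurs only once, and fewer than $m$ distinct drawn values lie strictly between it and $v$. At most $2m$ draws are special, and $u$ is special on $E_1$. Therefore
$$\mathbb P(E_1)\le\frac{2m}{d+1}\le2^{-2L}.$$

**Step 2: Sample the subset.** Independently choose $R$ uniformly among subsets of size $\lceil\rho n\rceil$. Let $E_2$ be the event that some $a\in(\{u\}\cup N(v))\setminus\{v\}$ is not close to $v$, yet no member of $N(v)\cap R$ lies strictly between $a$ and $v$. The set $R$ misses $m$ given models with probability at most $(1-\rho)^m\le e^{-5L}$. Hence
$$\mathbb P(E_2)\le(d+1)e^{-5L}\le2\cdot2^{-2L}.$$

**Step 3: Cover the halves of the relays.** With $R$ and the sets $N(\cdot)$ fixed, apply Lemma A.1 to
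$$\mathcal F=(\{u,v\}\cup N(v))\times(N(v)\cap R).$$
If this set is empty, replace it by a fixed pair in $V\times R$. It has at most $3d^2$ members. We obtain a plan $\Pi'$. The event $E_3$ that $\Pi'$ does not cover all of $\mathcal F$ has probability at most $3\cdot2^{-2L}$.

**Step 4: Test the relays.** Fix a pair $(a,b)$ and $z\in N(b)\cap R$. Two runs of $\Pi'$ give a relay through $z$: use the signal for $(a,z)$ from the first and the negated signal for $(b,z)$ from the second.

Make $2s$ runs, with $s=2^{14}L$. These give $s$ independent trials of every such relay. For each $(a,b)$, select the relay with the largest empirical yield. Say that $(a,b)$ **passes** if a relay exists and this empirical yield is at least $3/64$.

Let $E_4$ be the event that some relay for some $(a,v)$, with $a\in\{u\}\cup N(v)$, has its yield misestimated by at least $1/64$. There are at most $2d^2$ such relays. Hoeffding's inequality gives
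$$\mathbb P(E_4)\le4d^2e^{-s/2048}\le4\cdot2^{-2L}.$$

Outside $E_2\cup E_3\cup E_4$, two facts hold for every $a\in(\{u\}\cup N(v))\setminus\{v\}$:

- If $a$ is not close to $v$, then $(a,v)$ passes. Indeed, some $z\in N(v)\cap R$ lies between them, and its relay has yield at least $1/16$ by Lemma 3.1.
- If $(a,v)$ passes, its selected relay has true yield at least $1/32$.

**Step 5: Assemble the plan.** List 64 copies of $\Pi'$. For each $b$, also list the pairs $(a,b)$ with $a\in N(b)\setminus\{b\}$ that do not pass, keeping only the first $2m$ if there are more. The size is at most $64S'+2mn$.

A diagonal pair is decoded by a fair coin, and an additionally listed pair by its direct judgment. Any other pair is decoded by the first nonzero value among 32 independent trials of its selected relay, or by $0$ if it has no relay.

Assume that none of the four events occurs and that $u\ne v$. If $(u,v)$ passes, its yield is at least $1-(31/32)^{32}>1/2$. Otherwise $u$ is close to $v$, so $u\in N(v)$. All nonpassing members of $N(v)\setminus\{v\}$ are close to $v$, so there are at most $2m$ of them. Thus $(u,v)$ is listed directly and is covered.

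The failure probability is at most $10\cdot2^{-2L}\le2^{-L}$. The construction uses at most $B'+2sS'$ judgments. ∎

### A.4 Completing the recursion

*Proof of Proposition A.1.* Take $C_1=30/\rho$. We use induction on $n$, for all $L\ge L_0$ simultaneously. If $n\le1/\rho$, list every pair directly. This plan has size at most $n/\rho$ and costs nothing to build.

Otherwise $\lceil\rho n\rceil\le2\rho n<n$. Apply the induction hypothesis on $R$ with parameter $48L$, then Lemma A.2 with $J=8L$, and then Lemma A.3. The plan on $R$ has size $S\le96\rho C_1nL$. Since $64\cdot80\cdot96\rho<1/2$, the final size is at most
$$64(80S+80n)+\frac{10nL}\rho\le\frac{C_1nL}2+5120n+\frac{10nL}\rho\le C_1nL.$$
The recursive call uses at most $2\rho\cdot48^2C_2nL^2\le C_2nL^2/2$ judgments. The other steps use at most $C'nL^2$, where $C'$ is an absolute constant that does not depend on $C_2$. Taking $C_2=2C'$ closes the induction. ∎

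*Proof of Theorem 3.2.* Build a plan with $L=\max\{L_0,\lceil\log_2(2/\eta)\rceil\}$. Run it $L$ times and return the first nonzero value for each pair. The total cost is at most $(C_1+C_2)nL^2$.

Each output is a signal conditional on the plan, and hence unconditionally. A covered pair is erased with probability at most $2^{-L}$. The $w$-average erasure probability is therefore at most $2\cdot2^{-L}\le\eta$.

Finally, the procedure makes boundedly many judgments, so its output probabilities are polynomials in the entries of $\pi$. The signal identities and the erasure bound thus pass to limits of Bradley–Terry matrices. ∎

## Appendix B: Analysis of Ranking

### B.1 The upper bound

*Proof of Theorem 3.1(a).* We first analyze Algorithm 1. Put $\Lambda_\ell=(\ell+1)\Lambda$. Since $8^K\le24/\varepsilon$, we have $(K+1)16^K\le64^K\le576/\varepsilon^2$. Hence
$$\Lambda_\ell\le T16^{-\ell}\qquad(0\le\ell\le K).\tag{4}$$
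Also $T=O(\Lambda/\varepsilon^2)$. Steps 1–3 condition on the prompts.

**Step 1: No pair is erased often.** Let $\Phi$ be the sum of the weights at level $\ell$. A call multiplies $\Phi$ by one plus the $w$-mass of the erased pairs. By Theorem 3.2, this factor has conditional mean at most $1+8^{-\ell}$. After all $T2^{-\ell}$ calls,
$$\mathbb E\,\Phi\le\tfrac12n^2\exp(T16^{-\ell}).$$
A pair erased $f$ times has weight $2^f$. By Markov's inequality and (4), except with probability $\frac12n^2e^{-\Lambda_\ell}$, every pair is erased at most
$$\frac{T16^{-\ell}+\Lambda_\ell}{\log2}\le3T16^{-\ell}\tag{5}$$
times at this level.

**Step 2: Decompose the error.** Fix a pair $(i,j)$ and omit its superscripts. Put $g_t=2\pi_{ij}(x_t)-1$. Let $U'_\ell\subseteq U_\ell$ be the prompts in $U_\ell$ on which the pair is also erased at level $\ell$. Then $U_0=A_0$ and $U_{\ell+1}=U'_\ell\cap A_{\ell+1}$. Define
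$$X_\ell=\sum_{t\in U_\ell}\bigl(Z_{t\ell}-g_t|Z_{t\ell}|\bigr),\qquad Y_\ell=2\sum_{t\in U_{\ell+1}}g_t-\sum_{t\in U'_\ell}g_t.$$
We have $\sum_{t\in U_\ell}Z_{t\ell}=X_\ell+\sum_{t\in U_\ell}g_t-\sum_{t\in U'_\ell}g_t$. Substituting into (2) gives
$$T(2\widehat\mu_{ij}-1)-\sum_{t=1}^Tg_t=\sum_{\ell=0}^K2^\ell X_\ell+\sum_{\ell=0}^{K-1}2^\ell Y_\ell-2^K\sum_{t\in U'_K}g_t.\tag{6}$$

**Step 3: Bound the fluctuations.** The set $U_\ell$ is known before level $\ell$ starts. Given the earlier calls, $Z_{t\ell}$ is a signal. Thus $Z_{t\ell}-g_t|Z_{t\ell}|$ has conditional mean zero, and it lies in $[-1-g_t,1-g_t]$. The Azuma–Hoeffding inequality gives
$$|X_\ell|\le\sqrt{2|U_\ell|\Lambda_\ell}$$
except with probability $2e^{-\Lambda_\ell}$.

Next condition on everything through level $\ell$, and put $h_t=g_t\mathbf 1\{t\in U'_\ell\}$. Each couple $\{a,b\}$ contributes $\pm(h_a-h_b)$ to $Y_\ell$, with an independent uniform sign. The squares of these contributions sum to at most $2|U'_\ell|$. Hoeffding's inequality gives
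$$|Y_\ell|\le\sqrt{4|U'_\ell|\Lambda_\ell}$$
except with probability $2e^{-\Lambda_\ell}$.

**Step 4: Combine the bounds.** The prompts are independent. Except with probability $2e^{-\Lambda}$, the sum $\sum_tg_t$ is therefore within $\sqrt{2T\Lambda}$ of $T(2\mu_{ij}-1)$. Over all pairs and levels, the total failure probability is at most
$$\tfrac52n^2\sum_{\ell\ge0}e^{-(\ell+1)\Lambda}+n^2e^{-\Lambda}<\delta.$$

Outside these failures, (5) gives $|U'_\ell|\le3T16^{-\ell}$ and $|U_\ell|\le48T16^{-\ell}$. The $X$ and $Y$ terms of (6) then total at most
$$14\sqrt{T\Lambda}\sum_{\ell\ge0}2^{-\ell}\sqrt{\ell+1}\le56\sqrt{T\Lambda}.$$
The last term of (6) is at most $3T8^{-K}\le\varepsilon T$ in absolute value. Consequently,
$$2|\widehat\mu_{ij}-\mu_{ij}|\le58\sqrt{\Lambda/T}+\varepsilon\le2\varepsilon$$
for every pair. The cost is $\sum_\ell O(Tn2^{-\ell}(\ell+1)^2)=O(n\varepsilon^{-2}\log(n/\delta))$.

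**Step 5: Restrict the width and rank.** Split the models into $O(n/k)$ groups of size at most $\lfloor k/2\rfloor$. Run Algorithm 1 on the union of each two groups, with fresh prompts, accuracy $\varepsilon/2$ and failure probability $\delta/n^2$. Every pair lies in some union. There are $O(n^2/k^2)$ runs, each costing $O(k\varepsilon^{-2}\log(n/\delta))$.

Changing all win rates by at most $\varepsilon/2$ changes every $\operatorname{viol}(\sigma)$ by at most $\varepsilon/2$. A minimizer of the estimated violation is therefore $\varepsilon$-optimal. ∎

### B.2 The lower bound

*Proof of Theorem 3.1(b).* We reveal a model's score whenever it responds to a prompt. The algorithm can then simulate all judgments itself. We may assume that its expected number of responses is finite on every instance.

**Step 1: Construct the instances.** For $a,b\in\{0,1,2\}$, let $h(a,b)\in\{-1,0,1\}$ be congruent to $a-b$ modulo 3. Every row and column of $h$ sums to zero. Put $\theta=90\varepsilon<1/2$.

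Let $\mathcal M$ be a directed matching on $V$. On each prompt, set $r_i=\xi_i\log3$, where $\xi_i\in\{0,1,2\}$. For $(i,j)\in\mathcal M$, let
$$\mathbb P(\xi_i=a,\xi_j=b)=\frac{1+\theta h(a,b)}9.$$
Unmatched coordinates are uniform, and different components are independent. Every coordinate is then uniform, so every pair outside the matching has win rate $1/2$. Since $\phi(\log3)=3/4$ and $\phi(2\log3)=9/10$, a matched pair satisfies
$$2\mu_{ij}-1=\frac{2\theta}9\left(\frac12+\frac12-\frac45\right)=4\varepsilon.$$

A ranking orients every pair, and so does an estimate, through the sign of $\widehat\mu_{ij}-1/2$ with ties broken arbitrarily. Here the optimal violation is zero and matched pairs have margin $2\varepsilon$. Success at either task therefore requires orienting every edge of $\mathcal M$ correctly.

**Step 2: Remove one edge.** Let $q=\lceil n/4\rceil$. Choose a uniform directed matching $\mathcal M$ with $q$ edges and a uniform edge $e\in\mathcal M$. Put $\mathcal M'=\mathcal M\setminus\{e\}$. Let $F$ be the event that the output orients all of $\mathcal M'$ correctly and reverses $e$. A bar denotes the average over $(\mathcal M,e)$.

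For fixed $\mathcal M$, the $q$ events obtained from the different edges are disjoint failures. Thus
$$\overline{\mathbb P_{\mathcal M}(F)}\le\delta/q.$$
Under $\mathcal M'$, the output orients $\mathcal M'$ correctly with probability at least $1-\delta$, and it is independent of the direction of $e$. Thus
$$\overline{\mathbb P_{\mathcal M'}(F)}\ge(1-\delta)/2\ge0.45.$$

The divergence between Bernoulli laws with means $a$ and $b$ is at least $a\log(1/b)-\log2$. Data processing and joint convexity therefore give, for the laws of the transcript,
$$\overline{D_{\mathrm{KL}}(\mathbb P_{\mathcal M'}\|\mathbb P_{\mathcal M})}\ge0.45\log\frac q\delta-\log2\ge\frac1{10}\log\frac q\delta\ge\frac1{20}\log\frac n\delta.\tag{7}$$
The last two inequalities use $q/\delta\ge10$ and $n\le4q$.

**Step 3: Count the evidence.** Let $c_e$ be the number of prompts answered by both endpoints of $e$. Under the two instances, a revealed score has the same conditional law unless it is the second endpoint of $e$ revealed on its prompt. Each such reveal contributes divergence $-\frac13\log(1-\theta^2)\le\theta^2/2$.

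The log-likelihood ratio has bounded increments. The chain rule at the stopping time, as in Kaufmann et al. (2016), gives
$$D_{\mathrm{KL}}(\mathbb P_{\mathcal M'}\|\mathbb P_{\mathcal M})\le\tfrac12\theta^2\,\mathbb E_{\mathcal M'}c_e.$$

Given $\mathcal M'$, the edge $e$ is uniform among the ordered pairs of unmatched models. There are $n-2(q-1)\ge\max\{2,n/2\}$ unmatched models, and hence at least $n^2/8$ such pairs. Suppose prompt $t$ receives $k_t\le k$ responses, and let $N_{\mathrm{resp}}=\sum_tk_t$. On every execution,
$$\sum_ec_e\le\sum_tk_t(k_t-1)\le kN_{\mathrm{resp}}.$$
The left side of (7) is thus at most $4\theta^2kn^{-2}\,\overline{\mathbb E_{\mathcal M'}N_{\mathrm{resp}}}$. It follows that some instance $\mathcal M'$ has
$$\mathbb E_{\mathcal M'}N_{\mathrm{resp}}\ge\frac{n^2\log(n/\delta)}{80k\theta^2}=\Omega(N^\star).$$
Each judgment involves at most two new responses, which gives the bound on judgments. ∎

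### B.3 Exact ranking

*Proof of Corollary 3.1.* For $s=1,2,\dots$, run Algorithm 1 with accuracy $2^{-s}$ and failure probability $\delta/(2s^2)$. Form the graph of pairs with $\widehat\mu_{ij}>1/2+2^{-s}$. Stop when it contains a directed path through all models, and return that path.

With probability at least $1-\delta$, all stages are accurate. Every edge then agrees with the true order, so the returned path is that order. All consecutive edges are present once $2^{1-s}<\Delta$. Summing the geometrically increasing costs up to this stage proves the bound. ∎

### B.4 Nonparametric judgments

*Proof of Proposition 3.1.* We use the following result of Falahatgar et al. (2018). For one matrix satisfying the two conditions, $O(n\min\{n,1/h\}h^{-2}\log n)$ comparisons estimate all entries within $h$, with probability at least $3/4$. By taking entrywise medians of independent runs, each entry is within $h$ with probability $1-\beta$, at a cost of $O(nh^{-3}\log n\log(1/\beta))$. We clip these estimates to $[0,1]$.

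Put $K=\lceil\log_2(4/\varepsilon)\rceil$, $h_\ell=2^{-\ell}$ and $\beta=\varepsilon/(16K)$. On a given prompt, let $P^{(\ell)}$ be the estimate at accuracy $h_\ell$, with $P^{(0)}\equiv1/2$. Let $W_\ell$ be $P^{(\ell)}-P^{(\ell-1)}$, clipped entrywise to $[-3h_\ell,3h_\ell]$.

Clipping changes a given entry with probability at most $2\beta$, and by at most one. Telescoping gives, entrywise,
$$\Bigl|\tfrac12+\sum_{\ell=1}^K\mathbb E\,W_\ell-\mu\Bigr|\le h_K+(2K+1)\beta\le\varepsilon/2.$$

Estimate $\mathbb E\,W_\ell$ by its average over
$$T_\ell=\bigl\lceil72K^2h_\ell^2\varepsilon^{-2}\log(Kn^2/\delta)\bigr\rceil$$
fresh prompts. By Hoeffding's inequality and a union bound, all these averages are within $\varepsilon/(2K)$ of their means with probability at least $1-\delta$. Their sum plus $1/2$ is then within $\varepsilon$ of $\mu$ in every entry. Since $h_\ell>\varepsilon/8$, the total cost is
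$$\sum_{\ell=1}^KT_\ell\cdot O\bigl(nh_\ell^{-3}\log n\log(1/\beta)\bigr)=O\bigl(n\varepsilon^{-3}\operatorname{polylog}(n/(\varepsilon\delta))\bigr).\qquad∎$$
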